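# Sound Data-Driven Reachability for Monotone Networks: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulations are needed to prove that a monotone network with unknown Lipschitz dynamics avoids an unsafe set. The initial and unsafe sets are intervals, and a simulation returns $m$ of the $n$ final states, where $m$ is fixed and $2\le m<n$. Let $Q$ be the ratio of a known Lipschitz bound to the tolerance. For large $Q$, connected coupling graphs fall into three classes. On a path, $O(\log^{m-1}Q)$ simulations suffice, even with time-varying interval disturbances at both ends, and the exponent is optimal when $n\ge 3m-2$. On a ring, the worst-case cost is polynomial in $Q$, with an exponent between $1$ and $m$. On every other connected graph it is $Q^{\Theta(n)}$. The algorithms are deterministic. The lower bounds use time-varying dynamics and also hold for randomized algorithms. For paths, we further compute a guaranteed enclosure of the whole observed reachable set to any prescribed accuracy.

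## I. Introduction

When a system is available only through a simulator, its reachable set must be inferred from finitely many trajectories. Devonport, Yang, El Ghaoui and Arcak [1] do this with a sublevel set of an empirical inverse Christoffel function. With high confidence, their estimate captures most of the probability of a chosen sampling distribution. Such a guarantee does not exclude rare unsafe trajectories, and they identify this lack of soundness as the main drawback of data-driven methods.

Their last example suggests a way forward. It is a monotone traffic model in which only two states are of interest. Monotonicity gives a sound interval from two simulations, but the interval is loose. Their *reduced-state* estimator finds the shape of the set with a sample size independent of the number of other states, but it is not sound. We ask when soundness, accuracy and a small number of simulations can be had together.

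Later work improves the probabilistic guarantee by PAC-Bayes [2] and conformal [3] arguments. Under general one-sided Lipschitz dynamics, Hausdorff accuracy from independent endpoints requires a sample size exponential in the dimension and, for expanding systems, in the horizon [4]. Convex hulls of reachable sets have a finite-dimensional description that uses a smooth model and its adjoint equation [5]. For monotone systems, sound data-driven methods use order comparisons [6] to construct safety certificates from trajectories or simulator queries [7], [8].

This paper answers the question for monotone networks in terms of their coupling graph. Theorem 1 shows that the cost of verification is polylogarithmic on paths, polynomial on rings, and exponential in the number of nodes as soon as one node has three neighbors. Theorem 2 gives sound and arbitrarily accurate enclosures on paths, a class that includes the traffic model.

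Several ingredients are classical. Sign changes do not increase along cooperative tridiagonal systems [9]–[11], and there is a cyclic counterpart [12]. For linear maps defined by Chebyshev systems, bang-bang representations belong to Markov–Krein theory [13]. Our nonlinear argument uses the sphere parametrization of Hobby and Rice [14] and the parity count behind Ky Fan's lemma [15], [16]. Nested bisection, and a lower bound for two levels of nesting, are known for monotone fixed points [17], [18].

### Notation

Norms and distances on $\mathbb R^m$ are taken in the maximum norm. An interval $B=[a,b]$ may have infinite endpoints, and $B^\eta$ is its closed $\eta$-neighborhood. For $\sigma=\pm1$, let $\pi_k^\sigma=(\sigma,-\sigma,\sigma,\dots)$ have length $k$. A vector or function $w$ *contains* $\pi_k^\sigma$ if it takes these strict signs at some $k$ increasing positions. The positive constants $c$ and $C$ depend only on $m$ and may change from line to line.

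## II. Preliminaries

### A. Reduced-State Reachability for Monotone Networks

Let $G$ be a connected graph on $\{1,\dots,n\}$. Paths and rings are numbered consecutively. A *monotone network on $G$* is a system
$$\dot x_i=f_i(t,x),\qquad t\in[t_0,t_1],$$
in which $f_i$ depends only on $t$, on $x_i$ and on the neighboring states, and is nondecreasing in the neighboring states. We assume that $f$ is measurable in $t$ and uniformly Lipschitz in $x$, and that $f(t,0)$ is bounded.

The initial set is an interval with center $x^*$ and half-widths $\rho_i\ge0$. We encode its points by *inputs*, which are measurable functions $u:[0,1)\to[-1,1]$. Divide $[0,1)$ into $n$ equal cells, let $\bar u_i$ be the mean of $u$ on cell $i$, and set $x_i(t_0)=x_i^*+\rho_i\bar u_i$.

On a path we also allow two measurable disturbances, each ranging over a bounded interval. They enter $f_1$ and $f_n$ as additional neighbors would. In this case we add a cell at each end of $[0,1)$. After increasing affine rescaling of the values, the first cell carries the left disturbance in *reversed* time and the last cell carries the right disturbance in forward time.

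Fix $m$ observed nodes, and let $F(u)\in\mathbb R^m$ list their states at time $t_1$ in the order of the nodes. The reduced-state reachable set is $R=\{F(u)\}$. A *simulation* is one exact evaluation of $F$. An algorithm knows $G$, the observed nodes, the uncertainty intervals, and a number $L$ such that
$$\|F(u)-F(v)\|\le L\|u-v\|_{L^1}.\tag{1}$$

**Problem 1.** Given an interval $B\subseteq\mathbb R^m$ and a tolerance $\eta>0$, answer *unsafe* if $R\cap B\ne\emptyset$, and answer *safe* if $R\cap B^\eta=\emptyset$. Either answer is allowed in the remaining case.

Thus a correct answer of *safe* excludes every admissible trajectory. We write $Q=L/\eta$ and assume $Q\ge2$.

**Remark 1.** Suppose $f$ is $\lambda$-Lipschitz in the states and disturbances, and all half-widths are at most $\rho$. With $\Lambda=\lambda(t_1-t_0)$, Grönwall's inequality gives (1) for $L=(n+2)\rho(1+\Lambda)e^\Lambda$. A cost polylogarithmic in $Q$ is therefore polylogarithmic in $n$ and polynomial in the horizon.

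### B. Bang-Bang Inputs and Certificates

A *prefix* $p$ prescribes an input on some $[0,s_0)$, possibly empty. Let $\mathcal U_k^\sigma(p)$ consist of the inputs that extend $p$ and then take the values $\pi_k^\sigma$ on $k$ consecutive intervals covering $[s_0,1)$. These intervals are called *arcs* and may be empty. We omit $p$ when it is empty.

An input *hits* $B$ if $F(u)\in B$. Its *residual* is
$$r_B(u)=\Pi_B(F(u))-F(u),$$
where $\Pi_B$ is the coordinatewise projection onto $B$. If $v$ hits $B$, then $F(v)-F(u)$ contains every pattern that $r_B(u)$ contains.

A *$k$-arc certificate for $B$ after $p$* is an input $u\in\mathcal U_k^\sigma(p)$, for either $\sigma$, whose residual contains $\pi_k^\sigma$. One simulation suffices to check it. The one-arc certificates are the usual corner tests for monotone systems.

## III. Bang-Bang Simulations as Safety Certificates

Algorithm 1 treats paths. It locates the switches of a certificate by bisection, and each bisection step is decided by a search for certificates with fewer arcs.

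> **Algorithm 1: Verification on a path.**
>
> Answer *safe* if Certify$(m,\emptyset,B,\eta)$ returns a certificate, and *unsafe* otherwise.
>
> **Certify$(k,p,B=[a,b],\eta)$.** For every sign $\tau$ and all indices $i_1<\dots<i_j$ with $1\le j\le k$:
>
> 1. Let $O$ be the set of $y$ with $y_{i_l}\le a_{i_l}-\eta$ where $(\pi_j^\tau)_l=1$, and $y_{i_l}\ge b_{i_l}+\eta$ where $(\pi_j^\tau)_l=-1$.
> 2. If $O\neq\emptyset$, run Search$(j,\tau,p,O,\eta/2)$. Return its result if that is a certificate for $B$ after $p$.
>
> If no choice succeeds, return *none*.
>
> **Search$(k,\sigma,p,B,\eta)$.**
>
> 1. If $k=1$, simulate and return the only element of $\mathcal U_1^\sigma(p)$.
> 2. Let $p_s$ extend $p$ by the value $\sigma$ on $[s_0,s)$. Set $s_-=s_0$ and $s_+=1$.
> 3. While $s_+-s_->\eta/(4L)$, let $s$ be the midpoint. If Certify$(k-1,p_s,B,\eta/2)$ returns a certificate, set $s_+=s$. Otherwise set $s_-=s$.
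> 4. Return Search$(k-1,-\sigma,p_{s_-},B^{\eta/2},\eta/2)$.

We say that $N$ simulations *suffice* if a deterministic algorithm solves every instance with that many. We say that $N$ are *needed* if, for some choice of observed nodes and intervals, every randomized algorithm that is correct with probability at least $2/3$ on each network satisfying (1) uses at least $N$ in the worst case.

**Theorem 1.** *Let $2\le m<n$. The following hold for Problem 1, with $Q\ge Cn^2$ assumed in the lower bounds.*

*(a) If $G$ is a path, with or without end disturbances, then Algorithm 1 is correct and uses at most*
$$3(4m^2\ell)^{m-1},\qquad \ell=\lceil\log_2(4^mQ)\rceil,$$
*simulations. If $n\ge3m-2$, then $c(\log Q/\log\log Q)^{m-1}$ simulations are needed, even without disturbances.*

*(b) If $G$ is a ring and $m'=2\lceil m/2\rceil$, then $CQ^{m'-1}\log Q$ simulations suffice and $cQ/n$ are needed.*

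*(c) If $G$ has a node of degree at least three, then $\lceil Q\rceil^n$ simulations suffice and $(cQ/n)^{(n-1)/3}$ are needed.*

Every connected graph belongs to exactly one of these cases. For the upper bound in (c), simulate a grid that comes within $1/Q$ of every $\bar u\in[-1,1]^n$, and test whether some output lies in $B^\eta$. This section proves the other upper bounds, and Section IV proves the lower bounds.

### A. Paths

The proof rests on three lemmas. Call a linear map *elementary* if it multiplies one coordinate by a positive number, or adds to one coordinate a nonnegative multiple of a neighbor in $G$.

Suppose $A(t)$ is bounded and measurable, with nonnegative off-diagonal entries supported on the edges of $G$. Then its transition matrices are limits of products of elementary maps. To see this, approximate $A$ in $L^1$ by piecewise constant averages and apply the Lie product formula.

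**Lemma 1.** *Let $G$ be a path. If $u\in\mathcal U_k^\sigma(p)$ and $v$ extends $p$, then $F(v)-F(u)$ does not contain $\pi_k^\sigma$. Consequently, if $B$ has a certificate after $p$, no extension of $p$ hits $B$. For $k=1$ this holds on every graph.*

*Proof.* The function $v-u$ vanishes on the prefix and has weak signs $\pi_k^{-\sigma}$ on the arcs. If it contained $\pi_k^\sigma$, the $j$th position of the pattern would lie in arc $j+1$ or later. This is impossible for $j=k$.

For vectors, avoidance of $\pi_k^\sigma$ is preserved by limits, by deleting entries, and by elementary maps. Only additions need checking. If an entry acquires a new strict sign, the added neighbor already has that sign. That neighbor cannot belong to the same alternating pattern, so it can replace the modified entry in the pattern.

Let $w$ be the trajectory of $v$ minus that of $u$. Changing the arguments of $f$ one at a time gives
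$$\dot w=A(t)w+g(t)e_1+h(t)e_n,$$
with $A$ as above. Wherever $g$ or $h$ is nonzero, it has the sign of the corresponding disturbance difference.

Partition time into $J$ intervals, and let $g_l,h_l$ be the integrals of $g,h$ over the $l$th. By our encoding of inputs, the list
$$(g_J,\dots,g_1,w_1(t_0),\dots,w_n(t_0),h_1,\dots,h_J)$$
avoids $\pi_k^\sigma$. For $l=1,\dots,J$, merge $g_l$ and $h_l$ into the adjacent state entries, and then apply the transition matrix of the $l$th time interval. These operations preserve avoidance. As the mesh tends to zero, the result tends to $w(t_1)$. Deleting the unobserved entries proves the claim.

On a general graph, the case $k=1$ follows from nonnegativity of the transition matrix. ∎

**Lemma 2.** *Suppose no input in $\mathcal U_k^\sigma(p)$ hits $B$, and $B$ has no certificate after $p$ with fewer than $k$ arcs. Then some $u\in\mathcal U_k^\sigma(p)$ has a residual containing $\pi_k^+$ or $\pi_k^-$.*

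*Proof.* For $\xi\in\mathbb R^k$ with $\|\xi\|_1=1$, let $u_\xi$ extend $p$ by consecutive pieces of lengths $(1-s_0)|\xi_k|,\dots,(1-s_0)|\xi_1|$ and values $\operatorname{sign}\xi_k,\dots,\operatorname{sign}\xi_1$. This map is continuous into $L^1$. The hemisphere
$$D_j^\tau=\{\xi:\|\xi\|_1=1,\ \tau\xi_j\ge0,\ \xi_{j+1}=\dots=\xi_k=0\}$$
maps into $\mathcal U_j^\tau(p)$. It is a ball of dimension $j-1$, and the boundary of $D_{j+1}^\tau$ is $D_j^+\cup D_j^-$.

By compactness, $\|r_B(u_\xi)\|\ge\gamma>0$ on $D_k^\sigma$. Triangulate $D_k^\sigma$ compatibly with the lower hemispheres, so finely that the residual varies by less than $\gamma$ on each simplex. Label each vertex by the index and sign of a largest residual coordinate in absolute value. That coordinate keeps its sign throughout every simplex containing the vertex.

Call a simplex with $j$ vertices *$\tau$-alternating* if its indices are distinct and its signs, read in the order of the indices, form $\pi_j^\tau$. On such a simplex the residual contains $\pi_j^\tau$.

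A simplex with $j+1$ vertices has an odd number of $+$-alternating facets exactly when it is alternating, of either sign. Indeed, an alternating simplex has one such facet, obtained by deleting its first or last label. Any other simplex has two labels that are consecutive in index order and have the same sign. One of these must be deleted, and the two deletions succeed or fail together.

Let $N_j^\tau$ count the alternating simplices of full dimension in $D_j^\tau$. Then $N_1^\tau=1$. Interior facets belong to two simplices, so $N_{j+1}^\tau$ has the parity of the number of $+$-alternating simplices of full dimension in $D_j^+\cup D_j^-$.

For $j<k$ there is no $j$-arc certificate. Hence $D_j^+$ contributes nothing to this count, and $D_j^-$ contributes all $N_j^-$ of its alternating simplices. By induction, $N_k^\sigma$ is odd. ∎

No vector in $\mathbb R^m$ contains a pattern of length $m+1$. Taking $k=m+1$ in Lemma 2 and using Lemma 1 therefore gives the following alternative on a path:
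$$\textit{either some input in }\mathcal U_{m+1}^+\textit{ hits }B,\ \textit{or }B\textit{ has a certificate and }R\cap B=\emptyset.\tag{2}$$

**Lemma 3.** *On a path, the two procedures have these properties.*

*(i) If some input in $\mathcal U_k^\sigma(p)$ hits $B$, then* Search$(k,\sigma,p,B,\eta)$ *returns an input in $\mathcal U_k^\sigma(p)$ that hits $B^\eta$.*

*(ii) If $B^\eta$ has a certificate after $p$ with at most $k$ arcs, then* Certify$(k,p,B,\eta)$ *returns a certificate for $B$.*

*Proof.* Search always returns an element of $\mathcal U_k^\sigma(p)$. Property (i) for up to $k$ arcs implies (ii). Indeed, a certificate for $B^\eta$ hits one of the sets $O$, and any input of the same family that hits $O^{\eta/2}$ is a certificate for $B$.

We prove (i) by induction, the case $k=1$ being immediate. Let $u\in\mathcal U_k^\sigma(p)$ hit $B$, let its first arc end at $s^*$, and put $B'=B^{\eta/2}$. The loop maintains two invariants:

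- $s^*\le s_+$;
- $B'$ has no certificate after $p_{s_-}$ with at most $k-1$ arcs.

Both hold initially, the second by Lemma 1. If a certificate is found at $s$, then $u$ does not extend $p_s$, so $s^*<s$. If none is found, the second invariant at $s$ follows from (ii).

It remains to show that, when the loop ends, some input in $\mathcal U_{k-1}^{-\sigma}(p_{s_-})$ hits $B'$. If $s^*\ge s_-$, move the first switch of $u$ back to $s_-$. By (1), the output moves by at most $2L(s_+-s_-)\le\eta/2$.

Suppose instead that $s^*<s_-$ and that no such input exists. Lemma 2 gives $v\in\mathcal U_{k-1}^{-\sigma}(p_{s_-})$ whose residual for $B'$ contains a pattern of length $k-1$. By the second invariant, this pattern is $\pi_{k-1}^\sigma$. Since $u$ hits $B'$, the vector $F(v)-F(u)$ contains $\pi_{k-1}^{-\sigma}$. But $u\in\mathcal U_{k-1}^{-\sigma}(p_{s^*})$ and $v$ extends $p_{s^*}$, contradicting Lemma 1. ∎

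*Proof of the upper bound in Theorem 1(a).* A returned certificate proves $R\cap B=\emptyset$. If none is returned, Lemma 3 and (2) give $R\cap B^\eta\ne\emptyset$.

Every call of Search with $k$ arcs has tolerance at least $4^{k-m-1}\eta$, so every loop has at most $\ell$ iterations. Let $A_k$ be the largest cost of such a call on an interval that constrains only $k$ coordinates. Then $A_1=1$ and
$$A_k\le1+2(k-1)\ell\sum_{j=1}^{k-1}\binom kjA_j .$$
Put $M=4m^2\ell$. For $2\le k\le m$ we have
$$\sum_{j=1}^{k-1}\binom kjM^{j-1}\le M^{k-1}\big((1+1/M)^k-1\big)\le2kM^{k-2},$$
so induction gives $A_k\le M^{k-1}$. The total cost is at most $2\sum_{j=1}^m\binom mjM^{j-1}\le3M^{m-1}$. ∎

The same search recovers the whole reachable set, which need not be convex.

**Theorem 2.** *Let $G$ be a path, with or without end disturbances, and let $D=\operatorname{diam}R$. A deterministic algorithm computes a set $\hat R$ with*
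$$R\subseteq\hat R\subseteq R^\eta$$
*using at most $C\big((1+D/\eta)\log Q\big)^{m-1}$ simulations.*

*Proof.* Fix a set $J$ of $j\ge1$ output indices and a sign $\sigma$. The set $\Gamma=F_J(\mathcal U_j^\sigma)\subset\mathbb R^j$ is compact and connected. Tile $\mathbb R^j$ by closed cubes of side $h=\eta/2$.

To test a cube $Z$, run Search with $j$ arcs, sign $\sigma$ and tolerance $h$ on $\{y:y_J\in Z\}$. Accept the cube and record the input if the output lies in $Z^h$. Start from a cube containing the output of the constant input $\sigma$, and test every cube that touches an accepted one. By Lemma 3 and connectedness, every cube meeting $\Gamma$ is accepted. The recorded outputs therefore form an $\eta$-net of $\Gamma$.

By Lemma 1, no two points of $\Gamma$ differ by a vector with signs $\pi_j^\sigma$. Each line of cubes in that diagonal direction thus contains at most four accepted cubes. At most $C(1+D/\eta)^{j-1}$ such lines contain an accepted cube, and each test costs at most $M^{j-1}$ simulations. This gives the stated cost.

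Do this for every $J$ and $\sigma$. Obtain $\hat R$ by removing from $\mathbb R^m$, for each recorded $u$, all $y$ such that $y_J-F_J(u)$ has signs $\pi_j^\sigma$. Lemma 1 gives $R\subseteq\hat R$. If $y\notin R^\eta$, then the cube $\{y\}^\eta$ has a certificate by (2). Its inequalities separate it from $y$ by more than $\eta$, so a nearby recorded output removes $y$. ∎

**Remark 2.** The answer *safe* of Algorithm 1 and the inclusion $R\subseteq\hat R$ rest only on Lemma 1. They remain valid if the supplied value of $L$ is too small.

### B. Rings

Lemma 1 fails on a ring, but a bound on the number of switches survives.

**Lemma 4.** *On a ring, every point of $R$ is the output of a $\pm1$-valued input with at most $m'$ switches.*

*Proof.* Let $K\subset\mathbb R^n$ be the closed set of vectors with at most $m'$ sign changes around the ring, ignoring zeros. Since $m'$ is even, these are the vectors that avoid both $\pi_{m'+2}^+$ and $\pi_{m'+2}^-$, wherever the ring is cut. Cutting away from the edge involved, the argument of Lemma 1 shows that elementary maps preserve $K$. So do transition matrices and their transposes.

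Let $E$ be the adjacency matrix. We claim that
$$e^{\epsilon E}(K\setminus\{0\})\subset\operatorname{int}K\qquad(\epsilon>0).\tag{3}$$
Let $z(t)=e^{tE}z$ with $z\in K\setminus\{0\}$. By analyticity, there is $t\in(0,\epsilon)$ at which only the identically zero coordinates vanish. If $z_i\equiv0$, then $z_{i-1}+z_{i+1}\equiv0$. These neighbors are not identically zero, since otherwise vanishing would propagate around the ring. Thus every zero of $z(t)$ lies between opposite signs, and $z(t)\in\operatorname{int}K$. The invertible map $e^{(\epsilon-t)E}$ preserves $K$, hence also its interior. This proves (3).

Mollify $f$ in $x$ at scale $\epsilon$. The result is a monotone network on the same ring, with a $C^1$ flow $\Phi^\epsilon$. For $\alpha\in[-1,1]^n$, put
$$X^\epsilon(\alpha)=\Phi^\epsilon\big(x^*+\operatorname{diag}(\rho_i+\epsilon)\,e^{\epsilon E}\alpha\big).$$
As $\epsilon\to0$, this converges uniformly to the true final state for $\bar u=\alpha$.

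Fix $\alpha^0$. Let $\alpha$ minimize one unobserved coordinate of $X^\epsilon$ over the cube, subject to the observed coordinates being those of $X^\epsilon(\alpha^0)$. The Fritz John conditions give a nonzero multiplier $\psi$, supported on these $m+1$ nodes, such that $q=DX^\epsilon(\alpha)^\top\psi$ is normal to the cube at $\alpha$. Hence $\alpha_i=\operatorname{sign}q_i$ whenever $q_i\ne0$.

We have $\psi\in K$, so (3) gives $q\in\operatorname{int}K$. Every assignment of signs to the zeros of $q$ therefore has at most $m'$ cyclic changes.

Now build an input around the ring, starting at a cell with $q_i\ne0$. On such cells use the value $\operatorname{sign}q_i$. On a cell with $q_i=0$, start with the sign that ended the previous cell and flip once, at the position that makes the mean $\alpha_i$. Assign the sign after the flip to that zero. Each switch corresponds to a change in this assignment, so there are at most $m'$.

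Inputs with at most $m'$ switches form a compact subset of $L^1$. Letting $\epsilon\to0$ along a subsequence finishes the proof. ∎

*Proof of the upper bound in Theorem 1(b).* If $R$ meets $B$, some input in $\mathcal U_{m'+1}^\pm$ hits $B$. Rounding its first $m'-1$ switches down to multiples of $1/\lceil4m'Q\rceil$ moves the output by at most $\eta/2$.

Enumerate the initial sign and these switches, which gives at most $CQ^{m'-1}$ prefixes. For each, run Search with two arcs, target $B^{\eta/2}$ and tolerance $\eta/2$. For two arcs, the proof of Lemma 3(i) uses only the case $k=1$ of Lemma 1, so it applies to rings. Answer *unsafe* exactly when a returned input hits $B^\eta$. ∎

## IV. Lower Bounds

We describe networks as finite programs with two kinds of instruction:

- add to $x_i$ a nondecreasing Lipschitz function of its neighbors;
- replace $x_i$ by $g(x_i)$, where $g$ is an increasing bi-Lipschitz bijection.

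Each instruction is the exact time-one map of a monotone network with the other nodes frozen. For the second kind, use the field $(g-\mathrm{id})\circ((1-t)\,\mathrm{id}+tg)^{-1}$. Concatenating the instructions and rescaling time gives a network on $[t_0,t_1]$. Nodes called *uncertain* start in $[-1,1]$, and all others start at $0$.

### A. Rings and Junctions

Suppose that $H$ unsafe networks have the same outputs as one safe network, except on pairwise disjoint sets of inputs. Run an algorithm with $N$ simulations on the safe network. It visits one of these sets with probability at most $N/H$, so it calls the corresponding unsafe network safe with probability at least $2/3-N/H$. Hence $N\ge H/3$.

Put
$$K=\lfloor Q/(100n)\rfloor,\quad \delta=1/(4K),\quad \eta=\delta/5,\quad \mathcal A=\{\delta,3\delta,\dots,(2K-1)\delta\}.$$
Both constructions below satisfy (1) with $L=5n\le Q\eta$.

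*Proof of the lower bound in Theorem 1(b).* Let nodes $1$ and $2$ be uncertain, with initial values $\xi_1,\xi_2$. Copy $\xi_1$ along the nodes $n,n-1,\dots,4$, so that node $3$ has both values as neighbors. For $\alpha\in\mathcal A$, add to $x_3$ the nondecreasing function
$$\xi_1+\xi_2+\big(\delta-\|(\xi_1,\xi_2)-(\alpha,-\alpha)\|\big)_+ .$$
Then add $x_1$ to $x_2$. Include nodes $2$ and $3$ among the observed nodes.

This network reaches $B=\{x_2\le0,\ x_3\ge\delta\}$. The network without the last term has $x_2=x_3$ and misses $B^\eta$. Different values of $\alpha$ affect disjoint sets of inputs, so $K/3$ simulations are needed. ∎

*Proof of the lower bound in Theorem 1(c).* Take a breadth-first spanning tree rooted at a node $o$ of degree at least three. Reserve its two smallest branches, and call their roots $o'$ and $o''$. Let the nodes outside these branches be uncertain, and list them by depth as $v_1=o,\dots,v_q$. Then $q-1\ge(n-1)/3$.

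At stage $l$, transport the value of $v_l$ to $o$. To do so, move up the tree, multiplying each parent by $\epsilon$ and adding its child. Let $\xi_l$ be the resulting value at $o$. Node $v_l$ is unchanged before stage $l$, so the linear map from the uncertain values to $\xi$ tends to the identity as $\epsilon\to0$. For small $\epsilon$, its $\ell^1$ operator norm is at most $2$ and the attainable $\xi$ include $[0,1/2]^q$.

Fix $\alpha\in\mathcal A^q$. After stage $l$, add $\xi_l$ to $x_{o'}$, and add $\xi_l+(\delta-|\xi_l-\alpha_l|)_+$ to $x_{o''}$. After the last stage, multiply $x_o$ by $\epsilon$ and add $\max\{x_{o'},\,x_{o''}-(q-1)\delta\}$. Then
$$x_o-x_{o'}=\epsilon\xi_q+\Big(\sum_l(\delta-|\xi_l-\alpha_l|)_+-(q-1)\delta\Big)_+ .$$
For small $\epsilon$, we have $|\epsilon\xi_q|\le\delta/4$, and every final state is $5$-Lipschitz in the $\ell^1$ norm of the initial state.

Observe any $m$ nodes that include $o$ and $o'$ and exclude $o''$. The outputs differ from those of the network without the $\alpha$-dependent terms only when $|\xi_l-\alpha_l|<\delta$ for all $l$. These sets of inputs are disjoint.

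At least $K^{q-1}/q$ choices of $\alpha$ share the same sum $S$. Each of them reaches
$$B=\{x_{o'}\le S,\ x_o\ge S+3\delta/4\},$$
whereas the network without the $\alpha$-dependent terms misses $B^\eta$. Thus $K^{q-1}/(3q)\ge(cQ/n)^{(n-1)/3}$ simulations are needed. ∎

### B. Paths

Put $k=m-1$. We build a path on which a secret bit stays invisible until $k$ equations are solved simultaneously, and each equation stays invisible until the preceding ones are solved. From left to right it has $k$ uncertain nodes, $k$ filter nodes and $m$ observed nodes. Any remaining nodes are idle.

**The equations.** Let $\kappa$ be a large integer, and let $W=\kappa^{C_0}$, where the integer $C_0$ will depend only on $m$. For $0\le j\le k$, put $h_j=W^{-\kappa(k+1-j)}$.

Take independent uniform variables $\omega_{j,\nu}\in[0,1]$ for $1\le j\le k$ and $\nu\in\mathbb Z$. Let $g_j$ interpolate linearly between the values
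$$g_j(\nu h_j)=(\nu+\omega_{j,\nu}/2)\,h_j .$$
Its slopes lie in $[1/2,3/2]$, and $|g_j(x)-x|\le h_j/2$.

Let $x^0\in[-1,1]^k$ be the initial state of the uncertain nodes, and let $P$ be the matrix that forms partial sums. At stage $j\le k$, apply $g_j$ to each uncertain node and then add from left to right. This gives $x^j=Pg_j(x^{j-1})$, whose last entry is
$$\zeta_j=Z_j(x^{j-1}),\qquad Z_j(x)=\sum_{i=1}^kg_j(x_i).$$
A simulation *passes level $j$* if $|\zeta_j|<h_{j-1}$, and otherwise *fails* it.

We have $\|\zeta-Ax^0\|\le Ch_k$, where $A_{ji}=\binom{k-i+j-1}{j-1}$. Row $j$ of $A$ is a polynomial in $i$ of degree exactly $j-1$, so $A$ is invertible. For large $\kappa$, the map $x^0\mapsto x^0-A^{-1}\zeta$ sends the cube into itself. Brouwer's theorem then gives an initial state with $\zeta=0$.

**The filter.** Let $\chi\in\{0,1\}$ be the secret bit, and let $\operatorname{sat}$ be the projection onto $[-1,1]$. Put $s_j^0=\operatorname{sat}(\zeta_j/h_{j-1})$ for $j\le k$, and $s_m^0=\chi$. At stage $j\le m$, filter node $l$ takes the value
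$$w_j^l=\tfrac15w_{j-1}^l+3s_{j-1}^{l-1}+s_j^{l-1},\qquad s_j^l=\operatorname{sat}(w_j^l),\tag{4}$$
with all terms at stage $0$ equal to zero. To implement (4), form its first two terms from right to left, update the uncertain nodes if $j\le k$, and add the last term from left to right.

At the end of stage $j$, update the observed nodes by adding $y_{i-1}$ to $y_i$ for $i=m,\dots,2$, and then adding $s_j^k$ to $y_1$. The final output $y_i=\sum_j\binom{m-j}{i-1}s_j^k$ is an invertible linear function of $s^k$.

The first nonzero entry of $s^0$ survives each filter, so $y=0$ exactly when $s^0=0$. The map $s^0\mapsto y$ is continuous and depends only on $m$. By compactness there is $\eta=\eta(m)>0$ such that $\|y\|>\eta$ whenever $\chi=1$. For $B=\{0\}$, solving Problem 1 therefore determines $\chi$. Moreover, (1) holds with $L=Cn/h_0$.

**Lemma 5.** *If a simulation fails level $i$, its output is determined by $\zeta_1,\dots,\zeta_{i-1}$ and the sign of $\zeta_i$.*

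*Proof.* By (4), $|w_j^l|\le5$. Hence $|s_{j-1}^{l-1}|=1$ forces $s_j^l=s_{j-1}^{l-1}$. Induction on $l$ shows that the entries $s_j^l$ with $j\le\min\{i+l,m\}$ depend only on $s_1^0,\dots,s_i^0$, and that $s_{i+l}^l=s_i^0$ when $i+l\le m$. Take $l=k$. ∎

*Proof of the lower bound in Theorem 1(a).* Fix the random choices of an algorithm that makes $N=\kappa^k$ simulations. We disclose the variables $\omega$ gradually and show that, with probability at least $9/10$, the disclosed information determines every answer.

Divide the simulations into *level-$j$ steps* of $\kappa^{j-1}$ consecutive simulations. A *level-$j$ phase* consists of $\kappa$ such steps, and so coincides with a level-$(j+1)$ step. A variable is *exposed* once its exact value has been disclosed.

Each level-$j$ step has a finite list $\mathcal C_j\subset\mathbb R^k$. The list $\mathcal C_1$ consists of the queried point $x^0$. At the start of a level-$j$ phase, let $V_j$ be the set of integers within distance $\kappa$ of an index $\nu$ for which $\omega_{j,\nu}$ is exposed, and put
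$$\mathcal C_{j+1}=\{h_jP\nu:\nu\in V_j^k\}.$$

At the start of the $t$th step of a level-$j$ phase, do the following.

1. For each $z\in\mathcal C_j$, round $z/h_j$ coordinatewise to a nearest integer vector $\nu(z)$. Call $z$ *open* if all $\omega_{j,\nu_i(z)}$ are exposed, and *closed* otherwise. The variables *relevant* to $z$ are the $\omega_{j,\nu}$ with $|\nu-\nu_i(z)|\le1$ for some $i$.
2. Expose the variables relevant to open points. Disclose the first $t$ base-$W$ digits of those relevant to closed points.
3. For closed $z$, let $\tilde Z_j(z)$ be $Z_j(z)$ computed from these $t$-digit truncations. *Abort* if $|\tilde Z_j(z)|\le5k^2h_jW^{-t}$ for some closed $z$.

At the end of the phase, expose every level-$j$ variable of which a digit has been disclosed.

*An abort is unlikely.* Conditionally on the disclosures made before a step, the variables are independent, and each unexposed level-$j$ variable is uniform on an interval of length at least $W^{1-t}$. For closed $z$, the quantity $Z_j(z)$ is affine in the variables, and one unexposed variable has coefficient at least $h_j/4$. Also
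$$|Z_j(z)-\tilde Z_j(z)|\le\tfrac k2h_jW^{-t}.\tag{5}$$
Thus $z$ causes an abort with probability at most $48k^2/W$.

If $M_j$ bounds the size of the level-$j$ lists, we may take $M_1=1$ and $M_{j+1}=(3kNM_j(2\kappa+1))^k$. These bounds are at most $\kappa^C$, independently of $W$. There are at most $kN$ steps, so for sufficiently large $C_0$ the total probability of an abort is at most $1/10$.

*Until an abort, the answers are determined.* Consider a simulation, and suppose that $x^{j-1}$ is known exactly and lies within $2kh_{j-1}$ of some $z\in\mathcal C_j$. This holds for $j=1$.

If $z$ is closed, then
$$|\zeta_j-Z_j(z)|\le3k^2h_{j-1}\le3k^2h_jW^{-t}.$$
By (5) and the absence of an abort, the simulation fails level $j$, and $\zeta_j$ has the known sign of $\tilde Z_j(z)$. Lemma 5 determines the output.

If $z$ is open, then $\|x^{j-1}-h_j\nu(z)\|\le h_j$ for large $\kappa$. All the variables needed to compute $x^j$ and $\zeta_j$ are therefore exposed, and
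$$\|x^j-h_jP\nu(z)\|\le2kh_j .$$
During a phase, the set of exposed indices spreads by at most one unit per step. Hence $\nu(z)\in V_j^k$, and the supposition holds at level $j+1$.

Level $k$ has only one phase. No level-$k$ variable is exposed before that phase ends, so all its points are closed. Every answer is thus determined without reference to $\chi$.

With probability at least $9/10$, the algorithm therefore gives the same verdict for both values of $\chi$. Its average error is at least $9/20>1/3$, so more than $\kappa^k$ simulations are needed.

Finally, $\log(1/h_0)\le C\kappa\log\kappa$. When $Q\ge Cn^2$, the choice $\kappa=\lfloor c\log Q/\log\log Q\rfloor$ gives $L/\eta\le Q$. This completes the proof of Theorem 1. ∎

## V. Example

The traffic model of [1] is a monotone network on a path with six nodes. The inflow enters at the first node, and $x_5,x_6$ are observed. Our results allow the inflow to vary arbitrarily in time within its interval, whereas [1] takes it constant. The figures below are evaluations of the bounds, not experiments.

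The model has $T=30$, $v=1/2$, $w=1/6$, horizon $4T$ and initial half-widths $50$. Its parameter $\beta$ is not specified in [1], and we assume $\beta\ge1/3$. The dynamics are then $(1/T)$-Lipschitz in the state. With eight input cells, Grönwall's inequality gives (1) with $L=22{,}000>8\cdot50\,e^4$.

Take $\eta=1$, so that $\ell=19$. Algorithm 1 makes four one-arc searches and two two-arc searches. It solves Problem 1 for any unsafe interval in $(x_5,x_6)$ with at most $4+2(4\ell+1)=158$ simulations.

By (2), the exact reachable set is the usual monotone interval with open quadrants removed along the two curves $F(\mathcal U_2^+)$ and $F(\mathcal U_2^-)$. Placing the single switch at the multiples of $1/Q$ gives $\eta$-nets of both curves from $44{,}002$ simulations, all of which can run in parallel. As in the proof of Theorem 2, this encloses every reachable point and adds none farther than one unit from $R$. For comparison, the sample bound of [1] prescribes $156{,}626$ simulations on this example to capture $95\%$ of the probability mass.

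## VI. Conclusion

For monotone networks observed through a fixed number of states, the coupling graph determines whether sound verification takes polylogarithmically, polynomially or exponentially many simulations. On paths, the lack of soundness noted in [1] can be removed, and verification has a cost polylogarithmic in the state dimension.

Two quantitative gaps remain. The bounds for paths differ by a power of $\log\log Q$, and the exponent for rings is determined only for $m=2$. The lower bounds also leave room for better algorithms under further assumptions, such as time-invariant dynamics, conservation laws at junctions, or access to whole trajectories.
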